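# Stability Guarantees for Polynomial System Level Synthesis Can Require Models of Tower Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Conger, Vernon and Mazumdar control a fully actuated nonlinear plant by fitting a polynomial model and letting a neural network decide how much of each disturbance monomial to cancel over a horizon $T$. We determine how large the model degree must be for stability to hold whatever the network outputs. Every nonlinear scalar plant whose derivatives share a common bound has a critical disturbance size. Below it, a single Taylor order works for all horizons. Above it, every polynomial model that is sufficiently accurate on the disturbance interval needs a degree that is a tower of exponentials of height $T-O(1)$, and a Taylor model of height $T+O(1)$ suffices. The critical size is zero when the linearization is unstable and the weights range over $[0,1]$. For the sine plant with Taylor models, the obstruction persists for random constant weights. Using one weight per time lag makes the required order at most exponential in $T$.

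## 1 Introduction

Learning a controller is easier when every value of the trainable parameters gives a stable closed loop. Conger, Vernon and Mazumdar (2022) propose such a parameterization within system level synthesis (SLS). They expand the response of a polynomial model into monomials of past disturbances, and a neural network picks the fraction $\alpha$ of each monomial to cancel. Whatever survives for $T$ steps is cancelled completely.

For a Taylor model of order $k$, their stability condition is
$$\frac{MW^k}{(k+1)!}+lc(1-\alpha_{\min})<1. \tag{1}$$
Here $M$ bounds the derivatives of the plant, $W$ bounds the disturbance, $l$ bounds the gain of one monomial, and $c$ counts monomials. Since $c$ grows with $k$ and $T$, refining the model or lengthening the horizon pushes every weight toward full cancellation. The authors observe that their bound is not tight. Indeed, if the plant equals the model, all weights in $[0,1]$ are stabilizing. It is therefore natural to try to recover a wide range of weights by raising the degree. We show that this is possible and determine the degree it takes.

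### 1.1 Contributions

Let $\operatorname{tow}(m)=1$ for $m\le0$ and $\operatorname{tow}(m+1)=e^{\operatorname{tow}(m)}$ for $m\ge0$. The following results concern plants whose derivatives of all orders are bounded by $M$.

- **A dichotomy (Theorem 4).** For every nonlinear scalar plant and every disturbance size but one, the degree that a sufficiently accurate model needs is either bounded in $T$ or $\operatorname{tow}(T\pm O(1))$. The lower bound does not depend on how the model is fitted.
- **A replacement for (1) (Corollary 8).** In dimension $n$, the largest value of $1-\alpha_{\min}$ for which one Taylor order serves all plants and horizons is $e^{-nW}/(nM)$, capped at one, up to a factor $e$.
- **Typical weights (Theorem 9).** For the sine plant, draw constant weights independently from any interval lying in the supercritical regime. At every Taylor order between a constant and $\operatorname{tow}(T-O(1))$, they are destabilizing with probability at least $1-\exp(-2^T)$.
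- **A remedy (Theorem 10).** With one weight per lag, an order at most exponential in $T$ suffices in any dimension.

The lower bounds concern the guarantee offered by this controller class. They do not say that the plant is hard to stabilize by other means, or that a particular trained network fails.

**Organization:** Section 2 defines the controller. Section 3 proves the dichotomy. Section 4 studies three restrictions on the weights, and Section 5 works through an explicit example.

### 1.2 Related Work

Anderson et al. (2019) survey SLS. The controller studied here was introduced for exactly polynomial plants by Conger, Li, Mazumdar and Brunton (2022). Ho (2020) gives small-gain conditions for nonlinear SLS under model error, and our Lemma 3 is an argument of that kind. Furieri et al. (2022) obtain stability for all network parameters by a different route, adding a stable operator to a stabilizing base controller. Furieri et al. (2026) review that line of work. We know of no earlier lower bound on the model degree for the monomial parameterization.

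Our upper bounds use majorant series, as is standard for Volterra expansions (Boyd et al., 1984; Hélie and Laroche, 2011). The lower bound uses the two-constants theorem in the spirit of Borwein et al. (1999). Tower growth under iteration of an entire function is familiar from complex dynamics (Rippon and Stallard, 2012). What we add is that closed-loop stability itself forces this growth on the model, and that the weights transfer it to the real state.

## 2 Preliminaries

We consider
$$x_{t+1}=f(x_t)+u_t+w_t,\qquad x_0=0,\qquad |w_t|\le W,$$
where $x_t,u_t,w_t\in\mathbb R^n$, $W>0$, and $|\cdot|$ is the maximum norm. Since the order of approximation will vary, we bound the derivatives of every order.

**Assumption 1.** *The map $f$ is smooth, $f(0)=0$, and all its partial derivatives of order at least one are bounded by $M$ in absolute value on $\mathbb R^n$.*

The Taylor polynomial $p_k$ of order $k$ then satisfies
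$$|f(x)-p_k(x)|\le \frac{M(n|x|)^{k+1}}{(k+1)!}, \tag{2}$$
so $f$ is the sum of its Taylor series.

### 2.1 Polynomial SLS Controller

A *model* is a real polynomial map $p$ with $p(0)=0$. Its error is $\Delta=f-p$. We call the retained fraction $1-\alpha$ of a monomial its *gate*. Gates range over $[0,\beta]$, where $\beta=1-\alpha_{\min}\in(0,1]$.

Let $z_s$ be a formal variable, with $n$ components, for the disturbance at time $s$. A *response* of $p$ is a sequence
$$X_0=0,\qquad X_{t+1}=z_t+\Gamma_t[p(X_t)], \tag{3}$$
where $\Gamma_t$ multiplies each monomial by its gate. A monomial of $p(X_t)$ has *lag* $m$ if its oldest variable is $z_{t-1-m}$. The response has *horizon* $T\ge1$ if all gates of lag at least $T$ are zero.

As in the original construction, the controller counts the model error as part of the disturbance:
$$\hat w_t=x_{t+1}-p(x_t)-u_t=w_t+\Delta(x_t),\qquad u_t=\big(\Gamma_t[p(X_t)]-p(X_t)\big)(\hat w).$$
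The monomials of lag $m$ are the terms $G_j^{(m)}$ of Conger, Vernon and Mazumdar. Induction gives
$$x_t=X_t(\hat w).$$

We call $p$ **safe at horizon $T$** if $|x_t|$ is bounded uniformly over times, disturbances and gate sequences of horizon $T$. Our upper bounds prove the stronger property $|x_t|\le\gamma\sup_s|w_s|$ with $\gamma$ independent of the gates. We call this *uniform input-to-state stability (ISS)*.

Allowing arbitrary gate sequences asks no more than allowing arbitrary networks.

**Lemma 2.** *Let $n=1$, let $f$ be continuous with $|f(x)|\le M|x|$, and let $\deg p\ge2$. If $p$ is not safe at horizon $T$, then some disturbance and some one-hidden-layer ReLU network mapping $\hat w_{t-1}$ to the gates give $|x_t|\to\infty$.*

*Proof.* Choose $\rho>0$ such that $|\Delta(x)|\ge2|x|+W$ for $|x|\ge\rho$, and a trajectory with $|x_N|>\rho$. Set $\Gamma_t=0$ for $t\ge N$. Then $x_{t+1}=\hat w_t$ and $|x_{t+1}|\ge2|x_t|$ for $t\ge N$, whatever the disturbance.

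Small successive changes to $w_0,w_1,\dots$ make the $\hat w_t$ distinct while preserving $|x_N|>\rho$. These values have no finite accumulation point. A finite sum of narrow hat functions therefore maps each $\hat w_{t-1}$ to the gates $\Gamma_t$, indexed relative to time $t$. Such a sum is a ReLU network with one hidden layer. ∎

### 2.2 Coefficient Norms

For a power series $P=\sum_\nu c_\nu z^\nu$, put $\|P\|_r=\sum_\nu|c_\nu|r^{|\nu|}$, taking the maximum over components if $P$ is a vector. On scalar series this norm is submultiplicative, and $\log\|P\|_r$ is convex in $\log r$ by Hölder's inequality. We write $\bar g(h)=\|g\|_h$ for the majorant of $g$. Then
$$\|g(P)\|_r\le\bar g(\|P\|_r),\qquad \bar p_k(h)\le\bar f(h)\le M(e^{nh}-1).$$
In the scalar case we also have $\|g(P)-g(Q)\|_r\le\bar g'(h)\|P-Q\|_r$ whenever $\|P\|_r,\|Q\|_r\le h$.

**Lemma 3.** *Let Assumption 1 hold and let $r>W$. Suppose that every horizon-$T$ response of $p_k$ has $\|X_t\|_r\le h$ for all $t$, and that $M(nh)^{k+1}/(k+1)!\le r-W$. Then $|x_t|\le(h/W)\sup_s|w_s|$.*

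*Proof.* Write $\sup_s|w_s|=\theta W$ with $\theta\le1$. If $|\hat w_s|\le\theta r$ for all $s<t$, then $|x_t|\le\theta h$, because $X_t$ has no constant term. By (2), $|\hat w_t|\le\theta W+\theta^{k+1}(r-W)\le\theta r$. The claim follows by induction. ∎

## 3 Model Degree Required for Stability

Let $f=\sum_{j\geq 1} a_jx^j$ be a nonlinear scalar plant satisfying Assumption 1. Apply (3) to $f$ itself, with no horizon, and define
$$B(r)=\sup\|X_t\|_r,\qquad W_c=\sup\{r\ge0:B(r)<\infty\}.$$
The first supremum is over all times and gates.

The number $W_c$ is finite. To see this, take $j\ge2$ with $a_j\ne0$, and take $r$ with $\beta|a_j|r^{j-1}\ge2$. Starting from $Y=z_0$ and retaining only the monomial $\beta a_jY^j$ at each step at least doubles the norm of $Y$.

If $r+\beta\bar f(h)\le h$, then $B(r)\le h$ by induction. Hence
$$W_c\ge\max_{h\ge0}\big(h-\beta\bar f(h)\big). \tag{4}$$
This is positive when $\beta|f'(0)|<1$. When $\beta|f'(0)|\ge1$, the linear part of $X_t$ can have norm at least $tr$. Thus $W_c=0$ exactly when $\beta|f'(0)|\ge1$.

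**Theorem 4.** *Let $n=1$ and let $f$ be nonlinear and satisfy Assumption 1. There are constants $k_0$, $C$ and $\varepsilon>0$, depending only on $f$, $W$ and $\beta$, such that the following hold for every $T$.*

1. *If $W<W_c$, then $p_k$ gives uniform ISS for all $k\ge k_0$.*
2. *If $W>W_c$, then every model $p$ that is safe at horizon $T$ and satisfies $|p-f|\le\varepsilon$ on $[-W,W]$ has*
$$\deg p\ge\operatorname{tow}(T-C).$$
*Conversely, $p_k$ gives uniform ISS for all $k\ge\operatorname{tow}(T+C)$.*

In particular, above the threshold every Taylor order from a constant up to a tower is unsafe. Some accuracy requirement is needed in part 2, since the model $p=0$ is safe for any bounded plant. We prove the tower upper bound first, then the lower bound, and then part 1.

### 3.1 Stability Guarantee for Every Gate Range

**Theorem 5.** *Under Assumption 1, in any dimension, there is $C=C(n,M,W)$ such that $p_k$ gives uniform ISS at horizon $T$ for all $\beta\le1$ and all $k\ge\operatorname{tow}(T+C)$.*

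So the restriction on the weights in (1) can be dropped if the order is large enough.

*Proof.* Let $X_t^{[m]}$ be $X_t$ with all variables older than $z_{t-1-m}$ set to zero. Then
$$X_{t+1}^{[0]}=z_t,\qquad X_{t+1}^{[m+1]}=z_t+\Gamma_t\big[p_k(X_t^{[m]})\big],\qquad X_t=X_t^{[T]}. \tag{5}$$
Hence $\|X_t\|_{2W}\le h_T$, where $h_0=2W$ and $h_{m+1}=2W+Me^{nh_m}$.

Choose $K\ge\max\{2en,\log_2(M/W)\}$ with $K(1+2W+M)\le e^K$. The numbers $v_m=K(1+h_m)$ satisfy $v_{m+1}\le e^{v_m}$, so $v_T\le\operatorname{tow}(T+C)$. For $k\ge v_T$, the inequality $j!\ge(j/e)^j$ gives
$$\frac{M(nh_T)^{k+1}}{(k+1)!}\le M2^{-k-1}\le W.$$
Lemma 3 applies with $r=2W$. ∎

### 3.2 Lower Bound for Arbitrary Polynomial Models

The lower bound needs no smoothness of the plant.

**Theorem 6.** *Let $n=1$ and let $f$ be continuous with $|f(x)|\le M|x|$. For every $\delta>0$ there is $A=A(M,W,\beta,\delta)$ with the following property. Suppose that*

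- *$\max_{|x|\le W}|p(x)-ax|\ge\delta$ for every $a\in\mathbb R$, and*
- *for some $\tau\ge2$, a response of $p$ has $X_\tau=z_{\tau-1}+Y$ with $Y$ homogeneous and $\|Y\|_W\ge A$.*

*If $p$ is safe at a horizon $T\ge\tau$, then $\deg p\ge\operatorname{tow}(T-\tau)$.*

If $\beta|p'(0)|\ge1$, the second hypothesis holds with $\tau=\lceil A/W\rceil+1$, by retaining the linear part.

The proof rests on a feedback between safety and growth. A safe model must stay small on the real states that the loop can reach. A nonlinear polynomial can do so only through cancellation among very large terms. The gates can isolate one of those terms, which produces a much larger state, on which the model must again stay small.

*Proof.* Write $p=\sum_{j\geq1} b_jx^j$ and $d=\deg p$. Define
$$\mathcal M(r)=\max_{\zeta\in\mathbb C,\ |\zeta|=r}|p(\zeta)|,\qquad \mu(y)=\max_j|b_j|y^j.$$
Summing a geometric series gives $\mu(y)\ge\mathcal M(y/2)$. All constants below depend only on $M,W,\beta,\delta$.

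The polynomial $p-b_1x$ vanishes to second order at zero. By the Schwarz lemma, its maximum modulus at radius $r\ge W$ is at least $\delta(r/W)^2$. By Cauchy's estimate it is at most $2\mathcal M(r)$. Therefore
$$\mathcal M(r)\ge c_0r^2\quad\text{for } r\ge W,\qquad c_0=\delta/(2W^2). \tag{6}$$

*Step 1: small real values force large terms.* Put $K=M+1$. We claim that there is $R_0\ge1$ such that, if $R\ge R_0$ and $|p|\le KR$ on $[0,R]$ or on $[-R,0]$, then
$$\mathcal M(R)\ge\exp(R^{1/5}),\qquad d\ge\tfrac12R^{1/5}. \tag{7}$$

For the appropriate sign, $P(\zeta)=p(\pm R\zeta^2)/(KR)$ is bounded by one on $[-1,1]$. Let $r=\sqrt{eKR/c_0}$, which lies in $[W,R)$ for large $R$. By (6), $|P(\zeta_0)|\ge e$ at some point with $|\zeta_0|=\sqrt{r/R}$.

Let $S=\log\max_{|\zeta|=1}|P(\zeta)|$. On each half of the unit disc, the function
$$\omega(\zeta)=\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|$$
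is harmonic, equals zero on the real diameter, and equals one on the arc. It also satisfies $\omega(\zeta)\le\frac4\pi\arctan|\zeta|\le2|\zeta|$. The maximum principle gives $\log|P|\le S\omega$. Evaluating at $\zeta_0$, for large $R$,
$$S\ge\frac1{2|\zeta_0|}=\frac12\Big(\frac{c_0R}{eK}\Big)^{1/4}\ge R^{1/5}.$$
This proves the first bound in (7).

Bernstein's inequality says that a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^N$ on the unit disc. Thus $S\le2d\log(1+\sqrt2)\le2d$, which proves the second bound.

*Step 2: safety forces small real values.* Let $H$ and $\Omega$ be the suprema of $|x_t|$ and $|\hat w_t|$ over all trajectories. Safety says that $H<\infty$. Choosing $\Gamma_t=0$ gives $x_{t+1}=\hat w_t$, so $\Omega\le H$. Choosing $w_t=0$ shows that $|\Delta|\le\Omega$ at every reachable state.

The states reachable at a fixed time are a continuous image of a convex set of gates and disturbances, and they include zero. The closure of the reachable set therefore contains $[0,H]$ or $[-H,0]$, and on that interval $|p(x)|\le M|x|+\Omega$. Consequently,
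$$\text{(7) holds whenever }\max\{R_0,\Omega\}\le R\le H. \tag{8}$$

*Step 3: amplification.* A *seed* of age $a$ and size $y$ is a trajectory up to some time $t$ for which
$$X_t=z_{t-1}+Y,\qquad |Y(\hat w)|=y,$$
where $Y$ is homogeneous of positive degree in $z_{t-a},\dots,z_{t-2}$. Every seed has $y\le H+\Omega\le2H$.

The monomials of $p(X_t)$ that do not contain $z_{t-1}$ sum to $\sum_jb_jY^j$. Different powers of $Y$ have different degrees, so they share no monomials. Their lags are at most $a-1$. If $a\le T$, we may therefore retain exactly $\beta b_jY^j$ for a $j$ that attains $\mu(y)$. This gives a seed of age $a+1$ and size $y^+=\beta\mu(y)$.

Choose $y_0\ge2R_0$ so that, for all $y\ge y_0$,
$$\beta\exp\big((y/2)^{1/5}\big)\ge\exp(6y^{1/6}),\qquad \tfrac12(y/2)^{1/5}\ge y^{1/6}.$$
Call a seed *large* if $y\ge\max\{y_0,2\Omega\}$. For a large seed, (8) applies with $R=y/2$ and gives
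$$d\ge y^{1/6},\qquad (y^+)^{1/6}\ge\exp(y^{1/6}).$$
The new seed is again large. Hence a single large seed of age at most $\tau$ implies $d\ge\operatorname{tow}(T-\tau)$.

*Step 4: the first seed.* Choose $\Omega_0\ge4W$ such that $\beta c_0s^2/16\ge\max\{y_0,2s\}$ for all $s\ge\Omega_0$. Set $A=2\max\{y_0,2\Omega_0\}$.

Suppose first that $\Omega\ge\Omega_0$. Take a trajectory with $|\hat w_t|\ge\Omega/2$ and set $\Gamma_t=0$, so that $X_{t+1}=z_t$. Retaining the largest term of $p(z_t)$ gives a seed of age two. By (6), its size is $\beta\mu(|\hat w_t|)\ge\beta c_0\Omega^2/16$, so it is large.

Suppose instead that $\Omega<\Omega_0$. Use the gates from the second hypothesis, and choose $w_t=\pm W$ with the sign of $\Delta(x_t)$. Then $|\hat w_t|\ge W$, so the absolute values of the monomials of $Y(\hat w)$ sum to at least $A$. Those of one sign contribute at least $A/2$. Setting the other gates in $\Gamma_{\tau-1}$ to zero does not change $\hat w_0,\dots,\hat w_{\tau-2}$, and gives a large seed of age $\tau$. ∎

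*Proof of Theorem 4, part 2.* The upper bound is Theorem 5.

Since $f$ is analytic and nonlinear, its uniform distance from the linear functions on $[-W,W]$ is positive. Call this distance $2\delta$ and take $A$ from Theorem 6. For $\varepsilon\le\delta$, the first hypothesis of that theorem holds.

Fix $r\in(W_c,W)$. Since $B(r)=\infty$, some response of $f$ has
$$\|X_\tau-z_{\tau-1}\|_r>A\sum_{J\ge1}(r/W)^J.$$
One homogeneous part $Y$ of this series, of degree $J$ say, then has $\|Y\|_W>A$. We retain only this part in the last gating. With the gates fixed, the coefficients of $Y$ are polynomials in $a_1,\dots,a_J$. Hence there is $\eta>0$ such that the second hypothesis holds, with this $\tau$, for every model satisfying $\max_{j\le J}|b_j-a_j|\le\eta$.

If $\beta\mu(W)\ge A$, the second hypothesis holds with $\tau=2$ instead. All remaining models satisfy $|b_j|\le(A/\beta)W^{-j}$, so they form a normal family on $|\zeta|<W$. By Montel's theorem and the identity theorem, any sequence of them that converges to $f$ on $[-W,W]$ converges coefficientwise. For small $\varepsilon$, they therefore satisfy $\max_{j\le J}|b_j-a_j|\le\eta$.

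Theorem 6 now gives the lower bound for any $C\ge\tau$. For $T<\tau$ the bound is trivial, since $\deg p\geq 2$. ∎

### 3.3 Stability Guarantee Below the Threshold

The definition of $W_c$ involves only $f$. Truncating $f$ can destroy cancellations between coefficients, so we must show that bounded responses survive truncation, uniformly in time.

**Lemma 7.** *Let $f$ be as in Theorem 4 and let $0<r<W_c$. For all sufficiently large $k$, every response of $p_k$ satisfies $\|X_t\|_r\le B(r)+1$ for all $t$.*

Part 1 of Theorem 4 follows by taking $r\in(W,W_c)$ and applying Lemma 3 with $h=B(r)+1$.

*Proof.* Fix $r<r_1<r_2<W_c$. We have $\beta|f'(0)|<1$, and $B(\rho)\le(\rho/r_2)B(r_2)$ for $\rho\le r_2$. So we can fix $r_0\in(0,r)$ with
$$\lambda:=\beta\bar f'(B(r_0))<1.$$

Given a response $X$ of $f$ and a second, arbitrary gate sequence $\Gamma'$, define operators on power series by
$$\mathcal L_tD=\Gamma'_t[f'(X_t)D].$$
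Here the constant monomial also has a gate. Let $\phi_\rho(m)$ be the supremum of the operator norm of $\mathcal L_{s+m-1}\cdots\mathcal L_s$ in $\|\cdot\|_\rho$, over all $X$, $\Gamma'$ and $s\ge1$, with $\phi_\rho(0)=1$.

An operator norm on a weighted $\ell^1$ space can be tested on monomials, and multiplying the input by a monomial only relabels the gates. The supremum is therefore unchanged if we test only on $D=1$. Clearly $\phi_{r_0}(m)\le\lambda^m$. Write $\phi=\phi_{r_1}$. We will show that the finite number $\Lambda=\limsup_m\phi(m)^{1/m}$ is at most one.

*Step 1: removing the distant past.* Fix $s,\ell\ge1$ and put $\sigma=\max\{s-\ell-1,-1\}$. Let $\tilde X_t$ be $X_t$ with $z_0,\dots,z_\sigma$ set to zero. From time $\sigma+1$ on, this is a time-shifted response of $f$. For $t\geq\sigma+1$,
$$\|X_t-\tilde X_t\|_{r_0}\le B(r_0)\lambda^{t-\sigma-1},\qquad \|X_t-\tilde X_t\|_{r_2}\le B(r_2).$$
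The difference is zero if $\sigma=-1$. By log-convexity there are $C_1$ and $\vartheta\in(0,1)$, independent of $X,s,\ell$, such that $\|X_t-\tilde X_t\|_{r_1}\le C_1\vartheta^\ell$ for all $t\ge s$.

Define $\tilde{\mathcal L}_t$ using $\tilde X_t$ in place of $X_t$. Telescoping gives
$$\big\|(\mathcal L_{s+m-1}\cdots\mathcal L_s-\tilde{\mathcal L}_{s+m-1}\cdots\tilde{\mathcal L}_s)1\big\|_{r_1}\le C_2\vartheta^\ell\sum_{i<m}\phi(i)\phi(m-1-i). \tag{9}$$

*Step 2: embedding the linearization in a response.* The variable $z_\sigma$ does not occur in $\tilde X$, so we can use it as a marker. Fix $j$ with $a_j\ne0$. We build a response started at time $\sigma$ of the form
$$\hat X_t=\tilde X_t+z_\sigma^jD_t\quad(t\ge\sigma+2),\qquad D_{\sigma+2}=\beta a_j,$$
with $D_t$ free of $z_\sigma$. We have
$$f(\hat X_t)=f(\tilde X_t)+z_\sigma^jf'(\tilde X_t)D_t+(\text{a multiple of }z_\sigma^{2j}).$$
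These three groups share no monomials. Gate the first as in $\tilde X$ and delete the third.

For $t<s$, retain from the second group only the monomial that gives $D_{t+1}=\beta ja_jz_{t-1}^{j-1}D_t$. Then $z_\sigma^jD_s$ is a monomial of $r_1$-norm at least $\kappa^\ell$, where
$$\kappa=\min\{1,\ \beta|a_j|r_1^j,\ \beta j|a_j|r_1^{j-1}\}.$$
For $t\ge s$, gate the second group by $\Gamma'_t$, relabelled by this monomial. This gives $D_{s+m}=D_s\cdot\tilde{\mathcal L}_{s+m-1}\cdots\tilde{\mathcal L}_s1$. Since $\|\hat X_{s+m}\|_{r_1}\le B(r_1)$, combining with (9) yields
$$\phi(m)\le B(r_1)\kappa^{-\ell}+C_2\vartheta^\ell\sum_{i<m}\phi(i)\phi(m-1-i).$$

Suppose that $\Lambda>1$. Choose $\epsilon>0$ with $\kappa^{-\epsilon}<\Lambda$, set $\ell=\lceil\epsilon m\rceil$, and take $m$th roots. We obtain $\Lambda\le\max\{\kappa^{-\epsilon},\vartheta^\epsilon\Lambda\}<\Lambda$, a contradiction.

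*Step 3: truncation.* By log-convexity, $\phi_r(m)\le\lambda^{\theta m}\phi(m)^{1-\theta}$ for some fixed $\theta\in(0,1)$. Since $\Lambda\le1$, the sum $S=\sum_m\phi_r(m)$ is finite.

Let $E_t$ be the difference between the responses of $p_k$ and $f$ under the same gates $\Gamma$, and take $\Gamma'=\Gamma$. Then $E_1=0$. Whenever $\|E_t\|_r\le1$,
$$\|E_{t+1}-\mathcal L_tE_t\|_r\le C_3\|E_t\|_r^2+\epsilon_k,\qquad \epsilon_k=\sum_{j>k}|a_j|(B(r)+1)^j.$$
Choose $\eta\in(0,1]$ with $SC_3\eta\le1/2$. For large $k$ we have $S\epsilon_k\le\eta/2$. Variation of constants and induction then give $\|E_t\|_r\le S(C_3\eta^2+\epsilon_k)\le\eta$ for all $t$. ∎

## 4 Restricting the Gates

A designer might try to avoid the tower by narrowing the gate range, by holding the gates constant, or by sharing gates among monomials. We treat these in turn.

For $f=M\sin x$ the threshold is explicit. Substituting $iz$ for $z$ and dividing by $i$ turns (3) into the recursion for $M\sinh x$, whose coefficients are nonnegative. No coefficients cancel, so every response of $g=f$ or $g=p_k$ satisfies
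$$\|g(X_t)\|_r=\bar g(\|X_t\|_r). \tag{10}$$
With all gates equal to $\beta$, the norms of the response of $f$ follow the iteration $h\mapsto r+\beta M\sinh h$ from zero. This is bounded exactly when the map has a nonnegative fixed point. Hence (4) is an equality:
$$W_c=\max_{h\ge0}(h-\beta M\sinh h). \tag{11}$$
For $\beta M<1$ this equals $\operatorname{arcosh}(1/(\beta M))-\sqrt{1-\beta^2M^2}$.

### 4.1 Tradeoffs

**Corollary 8.** *Let $\beta_*=e^{-nW}/(nM)$.*

1. *If $\beta\le\beta_*/e$, there is $k_0(n,M,W)$ such that $p_k$ gives uniform ISS for every plant satisfying Assumption 1, every $k\ge k_0$ and every $T$.*
2. *If $\beta_*\le\beta\le1$, let $f(x)=M\sin(x^{(1)}+\dots+x^{(n)})\mathbf 1$. There are $k_0$ and $C$, independent of $T$, such that $p_k$ is unsafe whenever $k_0\le k<\operatorname{tow}(T-C)$.*

The range in part 1 does not shrink with the order or the horizon. Part 2 shows that it cannot be widened by a factor $e$.

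*Proof.* For part 1, take $h=W+1/n$ and $r=W+e^{-nW-1}/n$. Then $r+\beta M(e^{nh}-1)\le h$. Every response therefore has $\|X_t\|_r\le h$, and Lemma 3 applies.

For part 2, put $\sigma_s=\sum_iz_s^{(i)}$. Each monomial in the $z$ variables occurs in the expansion of exactly one monomial in the $\sigma$ variables. Give it the gate of that monomial. The sum of the state coordinates then follows the scalar closed loop with plant $nM\sin x$ and disturbance bound $nW$.

For $s\ge0$ we have $\beta nM\sinh(nW+s)>\sinh s\ge s$. By (11), the threshold of this scalar plant is less than $nW$, so Theorem 4 applies. ∎

### 4.2 Constant Gates

Gates are *constant* if they are invariant under time shifts, as in Conger, Li, Mazumdar and Brunton (2022).

**Theorem 9.** *Let $n=1$, $f=M\sin x$ and $0<\beta_0<\beta\le1$. Suppose that $W>\max_{h\geq0}(h-\beta_0M\sinh h)$. There are $k_0$ and $C$ such that the following holds whenever $k_0\le k\le\operatorname{tow}(T-C)$. If the constant gates of lags $0,\dots,T-1$ for $p_k$ are independent and uniform on $[\beta_0,\beta]$, then with probability at least $1-\exp(-2^T)$ some admissible disturbance makes the state unbounded.*

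The interval $[\beta_0,\beta]$ may be arbitrarily narrow, and the plant may be a global contraction. Thus the obstruction does not rely on adversarial gates.

*Proof.* Write $p=p_k$ and $d=\deg p\in\{k-1,k\}$. We take $k_0$, and hence $d$, large in terms of $M,W,\beta_0,\beta$. Choose $w_t=\pm W$ with the sign of $\Delta(x_t)$, so that $|\hat w_t|=W+|\Delta(x_t)|$.

*Step 1: a bounded trajectory stays below $R_*=d^{2(d+T)}$.* Let $q=M/d!$, so that $\beta_0q\ge d^{-d}$. For $|x|\ge R_*$,
$$|\Delta(x)|\ge q|x|^d-Me|x|^{d-2}-M\ge|x|. \tag{12}$$
Suppose that the state is bounded and that $R=\sup_t|\hat w_t|\ge R_*$.

For $m\le T$, write $X_{m+1}=c_mz_0^{d^m}+E_m$. Here $c_0=1$ and $c_{m+1}=\pm\gamma qc_m^d$, where $\gamma$ is the gate of the corresponding pure power. Put $V_m=|c_m|R^{d^m}$ and $\epsilon_m=\|E_m\|_R/V_m$. Then $V_0=R$, $\epsilon_0=0$, and
$$V_{m+1}\ge\beta_0qV_m^d\ge V_m^2.$$
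If $\epsilon_m\le1/d$, then
$$\|E_{m+1}\|_R\le R+qV_m^d\big((1+\epsilon_m)^d-1\big)+Me^2V_m^{d-2},$$
and therefore
$$\epsilon_{m+1}\le\frac{2d}{\beta_0}\epsilon_m+\frac{(1+Me^2)d^d}{R^2}\le d^2\epsilon_m+\frac1R.$$
By induction, $\epsilon_m\le d^{2m}/R\le1/d$ for all $m\le T$.

By (5) and time invariance, $X_{t+T+1}$ is a shift of $X_{T+1}$. Choosing $t$ with $|\hat w_t|$ close enough to $R$ gives $|x_{t+T+1}|\ge V_T/2\ge R^2/2$. Then (12) gives $|\hat w_{t+T+1}|>R$, a contradiction. Thus $R<R_*$, and (12) gives $|x_t|<R_*$ for all $t$.

*Step 2: the coefficients become large.* Put $h_m=\|X_{m+1}\|_W$ for $m\le T$. By (10), $h_{m+1}\ge W+\beta_0\bar p(h_m)$. Hence $h_m\ge g_m$, where $g_0=W$ and $g_{m+1}=W+\beta_0\bar p(g_m)$. The sequence $g_m$ is nondecreasing.

We have $\bar p(h)\ge M(h/j)^j$ for every odd $j\le d$. Taking first the largest odd $j\le\min\{d,h/3\}$, and then $j=d$, gives
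$$\beta_0\bar p(h)\ge\min\{d^2,e^{2\sqrt h}\}\quad(h\ge A_0),\qquad \beta_0\bar p(h)\ge h^{\sqrt d}\quad(h\ge d^2),$$
for a constant $A_0\ge3$.

By the hypothesis on $W$, the recursion for $g_m$ is unbounded when $\bar p$ is replaced by $M\sinh$. So there is $m_0$ with $g_{m_0}\ge A_0$ for all large $d$. Let $N$ be the least integer with $\operatorname{tow}(N)\ge d$. Then $N\le T-C$ and $2^N\le2d$. The first inequality above gives $g_{m_0+N}\ge d^2$. With $s=T-2-m_0-N\ge C-2-m_0$, the second gives
$$h_{T-2}\ge\exp(d^{s/2}),\qquad h_{T-1}\ge2h_{T-2}.$$

*Step 3: one gate would have to be finely tuned.* The monomials of lag $T-1$ in $p(X_T)$ are those containing $z_0$. By (10) and time invariance, their total $W$-norm is
$$\bar p(h_{T-1})-\bar p(h_{T-2})\ge Mh_{T-2}.$$
There are at most $(d^T+1)^T\le d^{2T^2}$ of them. Since $|\hat w_t|\ge W$, one of them has absolute value at least $G=Md^{-2T^2}\exp(d^{s/2})$ at $\hat w$.

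Condition on the gates of smaller lag. This fixes $p(X_T)$ and $\hat w_0,\dots,\hat w_T$. The state $x_{T+1}$ is affine in the gates of lag $T-1$, and one slope is at least $G$ in absolute value. By Step 1,
$$\Pr(\text{the state is bounded})\le\Pr(|x_{T+1}|<R_*)\le\frac{2d^{2(d+T+T^2)}}{(\beta-\beta_0)M}\exp(-d^{s/2}).$$
Since $2^T\le2^{s+3+m_0}d$, the logarithm of the prefactor plus $2^T$ is at most $C'4^sd^4$, with $C'$ independent of $s$ and $d$. For $d\ge25$ and $s\geq8$, we have $d^{s/2}\ge5^{s-8}d^4$. Taking $C$ large makes the probability at most $\exp(-2^T)$. ∎

### 4.3 One Gate per Lag

**Theorem 10.** *Let Assumption 1 hold, and suppose that at each time all monomials of the same lag share one gate. Fix $L>nM$ and put $h=2W\sum_{m=0}^T(\beta L)^m$. If*
$$k\ge2enh\qquad\text{and}\qquad M2^{-k}\le\min\{W,\ L/n-M\},$$
*then $p_k$ gives $|x_t|\le(h/W)\sup_s|w_s|$.*

This order is at most exponential in $T$. If $\beta nM<1$, it can be taken independent of $T$ for every $W$. Sharing gates therefore removes the factor $e^{-nW}$ from Corollary 8.

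*Proof.* Taylor's theorem shows that $p_k$ is $L$-Lipschitz on $|x|\le h$, and that $|\Delta(x)|\le\theta W$ for $|x|\le\theta h$ and $\theta\le1$. Take $\theta W=\sup_s|w_s|$.

Put $\xi_t^m=X_t^{[m]}(\hat w)$ and $\xi_t^{-1}=0$, and let $\gamma_{t,m}$ be the gate of lag $m$ at time $t$. By (5),
$$\xi_{t+1}^0=\hat w_t,\qquad \xi_{t+1}^{m+1}-\xi_{t+1}^m=\gamma_{t,m}\big(p_k(\xi_t^m)-p_k(\xi_t^{m-1})\big).$$
Suppose that $|\xi_t^m-\xi_t^{m-1}|\le2\theta W(\beta L)^m$ for $0\le m\le T$, which is true at $t=0$. Then $|\xi_t^m|\le\theta h$ for these $m$. In particular, $|x_t|=|\xi_t^T|\le\theta h$ and $|\hat w_t|\le2\theta W$. The displayed identities give the same bounds at time $t+1$. ∎

## 5 Example

The growth is visible at short horizons. Take $f(x)=2\sin x$ and $\beta=1$. Let $W=1$ and $T=4$, the disturbance bound and horizon that Conger, Vernon and Mazumdar use in their experiment on a different plant. Write $d=\deg p_k$.

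Set $w_0=1$ and retain one pure power of $z_0$ at each step. Using the term of odd degree $j\le d$ turns a value $y$ into $2y^j/j!$. For $d\ge21$, the choices $j=1,1,3,21$ give
$$1\ \to\ 2\ \to\ 4\ \to\ \frac{64}3\ \to\ \frac{2(64/3)^{21}}{21!}>3\cdot10^8.$$
For $3\le d\le19$, the choices $1,1,3,3$ end above $3000$. For $d=1$ the chain ends at $16$.

Either keeping or deleting the last monomial gives a state of at least half its size. So for every $d\le10^8$, some state with $|x|\ge\max\{8,3d/2\}$ is reachable.

At such states the alternating terms of $p_k$ increase in size. For $d\geq3$ this gives
$$|p_k(x)|\ge\frac{2|x|^d}{d!}\Big(1-\frac{d(d-1)}{x^2}\Big)\ge\frac{|x|^3}6,$$
while $|p_k(x)|=2|x|$ for $d=1$. In both cases $|\Delta(x)|\ge\frac32|x|$. Full cancellation with zero disturbance then sends the state to infinity. Hence **no Taylor order from $1$ to $10^8$ is safe at $T=4$.**

At $T=5$ these orders remain unsafe. For larger orders, one more step with $j=10^8-1$ reaches a state of size at least $3^j$. Hence **no Taylor order from $1$ to $10^{10^7}$ is safe at $T=5$.**

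With one gate per lag, Theorem 10 with $L=2.01$ gives $h<128.7$ at $T=5$. Order $700$ then suffices.

## 6 Conclusion and Outlook

Under a common bound on all derivatives, the stability guarantee for polynomial SLS extends to every range of weights. For nonlinear scalar plants above the critical disturbance size, this requires a tower degree, and no sufficiently accurate polynomial fit avoids it. The cause is that separate weights undo the cancellations that keep the model small on the real line. A narrower range, or one weight per lag, removes the tower.

We have not determined the required degree at $W=W_c$. In several dimensions we have worst-case bounds over the class of plants, but no dichotomy for each plant. It also remains open how much control cost is lost by sharing weights within a lag.

## References

J. Anderson, J. C. Doyle, S. H. Low and N. Matni. System level synthesis. *Annual Reviews in Control* 47, 2019.

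P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society* 79, 1999.

S. Boyd, L. O. Chua and C. A. Desoer. Analytical foundations of Volterra series. *IMA Journal of Mathematical Control and Information* 1, 1984.

L. Conger, J. S. Li, E. Mazumdar and S. L. Brunton. Nonlinear system level synthesis for polynomial dynamical systems. arXiv:2205.02187, 2022.

L. Conger, S. Vernon and E. Mazumdar. Designing system level synthesis controllers for nonlinear systems with stability guarantees. arXiv:2212.03923, 2022.

L. Furieri, C. L. Galimberti and G. Ferrari-Trecate. Neural system level synthesis: learning over all stabilizing policies for nonlinear systems. arXiv:2203.11812, 2022.

L. Furieri, S. Han, A. Martin, J. Yu and J. Doyle. Learning, adapting, and certifying control policies in system-level coordinates. arXiv:2612.12216, 2026.

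T. Hélie and B. Laroche. Computation of convergence bounds for Volterra series of linear-analytic single-input systems. *IEEE Transactions on Automatic Control* 56, 2011.

D. Ho. A system level approach to discrete-time nonlinear systems. arXiv:2004.08004, 2020.

P. J. Rippon and G. M. Stallard. Fast escaping points of entire functions. *Proceedings of the London Mathematical Society* 105, 2012.
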